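\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Es}{\mathbb E_{\rm sgd}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\un}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\sC}{\mathsf C}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}
\newcommand{\sT}{\mathsf T}
\newcommand{\pd}{\pi_{\rm data}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

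\title{Sharp Convergence Rates of Stochastic Gradient Descent\\ for ReLU Score Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strasman, Surendran and Le Corff recently bounded the score error of a wide two-layer ReLU network trained by one-pass Stochastic Gradient Descent (SGD). Their bound assumes a growth condition on the iterates and contains a term that does not decrease during training. We remove the condition and make that term vanish. We also show that their network needs a bias in order to be consistent. For a network with a bias and a mirrored initialization, we then determine the convergence exponent. Suppose that each of $n$ data points in $\R^d$ is used in a single step, with $M$ noise draws. On a fixed interval of positive noise levels, the last iterate has squared score error
\[
\widetilde{\mathcal O}\big(n^{-1}+(nM)^{-(d+2)/(2d+3)}\big)
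\]
for every data law with stretched-exponential tails. No density, smoothness or source condition is assumed. For wide networks, we prove a matching lower bound on Gaussian data, valid for all step-size schedules below a logarithmic threshold and all convex averages of the iterates. Thus single-draw SGD has exponent exactly $(d+2)/(2d+3)$, and $n^{(d+1)/(d+2)+o(1)}$ draws per data point are necessary and sufficient for a nearly parametric rate.
\end{abstract}

\section{Introduction}

Score-based Generative Models (SGMs) produce samples by running a noising diffusion backwards \citep{ho,song}. The drift of the reverse process is learned by denoising score matching \citep{vincent}, and a small mean squared error in this drift guarantees accurate sampling \citep{chen}. It is therefore important to know how accurate the score returned by the training algorithm is.

Much is known when the algorithm is left aside. For sub-Gaussian data and noise levels bounded away from zero, a squared score error of order nearly $1/n$ is attained by explicit kernel estimators \citep{zhang} and by exact empirical risk minimizers over deep networks \citep{fu,gao}. For exact minimizers over shallow ReLU networks at a fixed time, \citet{liu} obtain the rate $n^{-(d+3)/(2d+3)}$ under regularity assumptions on the density. These results do not say what a gradient method finds.

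Guarantees for gradient methods mostly use the Neural Tangent Kernel (NTK) of \citet{jacot}. In ordinary regression, SGD attains optimal kernel rates \citep{nitanda,cao,zhou}, provided the inputs are bounded and the target satisfies a source condition with respect to the NTK. For SGMs, \citet{han} treat full-batch gradient descent with compactly supported data and projected outputs; the 2026 version of their paper adds an explicit stopping rule and an estimation rate. The closest work is \citet[Theorem~4.1]{ssl}, which extends the analysis of \citet{zhu} to one-pass SGD for score matching with sub-Gaussian data. That theorem allows only steps proportional to $1/k$ and assumes a uniform growth bound on the trained networks. Its stochastic error term is independent of the iteration, so it does not show that the loss tends to zero along a run.

We strengthen that theorem and find the exact convergence exponent. We also allow each data point to be noised $M$ times within its step. This device was used for variance reduction by \citet{dockhorn}, and its effect on memorization in high-dimensional limits has been studied by \citet{george} and \citet{urfin}. Our contributions are the following.
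\begin{itemize}
\item For the network and initialization of \citet{ssl}, we prove a bound with a vanishing stochastic term, general step sizes and no growth condition (Theorem~\ref{th:general}). We also show that this network, which has no bias, cannot approximate the score of Gaussian or nontrivial compactly supported data (Proposition~\ref{prop:floor}).
\item With a bias and a mirrored initialization, the last iterate attains the rate $n^{-1}+(nM)^{-(d+2)/(2d+3)}$, up to logarithms, at polynomial width (Theorem~\ref{th:upper}). The only condition on the data is a tail bound weaker than sub-Gaussianity.
\item Both terms are necessary (Theorem~\ref{th:lower}). The second is already necessary for standard Gaussian data, whose score is linear. To our knowledge, this is the first pair of matching exponents in $n$ and $M$ for SGD on a ReLU score network.
\end{itemize}

\section{Notation and Background}

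\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\sC$ denotes a sufficiently large universal constant. The symbols $C,C_1,C_2,\dots$ denote constants that may depend on $d$, on the forward process, on the weighting and time interval defined below, and on the constants in Assumption~\ref{ass:tail}. They never depend on $n,M,m,R$ or $\delta$. Both $\sC$ and $C$ may change between occurrences.

\subsection{Score-based Generative Models}

\paragraph{Forward process.}
Fix $\alpha\ge0$ and a nonnegative Lipschitz schedule $\beta$. Let $\rmd X_t=-\alpha\beta_tX_t\,\rmd t+\sqrt{2\beta_t}\,\rmd\mathbf B_t$, where $\mathbf B$ is a Brownian motion and $X_0\sim\pd$. Then $X_t$ has the law of $m_tX_0+\sigma_tZ$, with $Z\sim\mathcal N(0,\Id_d)$ independent of $X_0$. Here $m_t=\exp(-\alpha\int_0^t\beta_s\rmd s)$, while $\sigma_t^2=(1-m_t^2)/\alpha$ if $\alpha>0$ and $\sigma_t^2=2\int_0^t\beta_s\rmd s$ if $\alpha=0$. Let $p_t$ be the density of $X_t$, and $p_{t|0}(\cdot\mid y)$ its density given $X_0=y$.

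\paragraph{Score matching.}
The denoiser $f^\star(x,t)=\E[X_0\mid X_t=x]$ satisfies $\nabla\log p_t(x)=(m_tf^\star(x,t)-x)/\sigma_t^2$. Any function $f$ defines a score estimate $s_f$ by the same formula. Let $0\le\epsilon<T$, let $\lambda$ be a positive weight, and let $\tau\sim q$ be independent of $(X_0,Z)$, where $q$ is a positive density on $[\epsilon,T]$. The loss is
\[
\cL(f)=\frac12\int_\epsilon^T\lambda(t)\,\E\|s_f(X_t,t)-\nabla\log p_t(X_t)\|^2\,\rmd t=\frac12\|f-f^\star\|_{L_2(\mu)}^2,
\]
where $\mu(\rmd x,\rmd t)=c(t)q(t)p_t(x)\,\rmd x\,\rmd t$ and $c(t)=\lambda(t)m_t^2/(q(t)\sigma_t^4)$. Like \citet{ssl}, we always assume $c_\infty:=\sup c<\infty$. We set $\tau_c^2=\E[c(\tau)\|X_0-f^\star(X_\tau,\tau)\|^2]$.

\section{Convergence Rates for Two-Layer ReLU Networks}

\subsection{Setting}

\paragraph{Network.}
Fix $b\in\{0,1\}$ and identify $(x,t)$ with $u=(x,t,b)\in\R^{d+2}$. The network is
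\[
f(u;W)=\frac1{\sqrt m}\sum_{i=1}^mA_i\,(W_i^\top u)_+ ,
\]
where the columns $A_i$ of $A\in\{\pm1\}^{d\times m}$ are frozen and the rows $W_i$ of $W$ are trained. The choice $b=0$ gives the network of \citet{ssl}, and $b=1$ gives each neuron a bias.

In the \emph{standard} initialization all entries are independent, those of $A$ being Rademacher and those of $W^{(0)}$ standard Gaussian. In the \emph{mirrored} initialization, also used by \citet{han}, $m$ is even and only the first $m/2$ neurons are drawn in this way. The others are their copies with $A_i$ replaced by $-A_i$. We write $f_k=f(\cdot\,;W^{(k)})$ and $\Delta_k=f^\star-f_k$. Under the mirrored initialization $f_0=0$.

\paragraph{Stochastic Gradient Descent.}
Step $k\in\{0,\dots,n-1\}$ draws one new point $X_0^{(k)}\sim\pd$ and $M$ independent copies $(t_{kj},Z_{kj})$ of $(\tau,Z)$. With $U_{kj}=(m_{t_{kj}}X_0^{(k)}+\sigma_{t_{kj}}Z_{kj},\,t_{kj},\,b)$ and $c_{kj}=c(t_{kj})$, the update is
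\begin{equation}\label{eq:sgd}
W_i^{(k+1)}=W_i^{(k)}-\frac{\gamma_k}{M\sqrt m}\sum_{j=1}^Mc_{kj}\,\un\{W_i^{(k)\top}U_{kj}\ge0\}\,\big\langle A_i,f_k(U_{kj})-X_0^{(k)}\big\rangle\,U_{kj}.
\end{equation}
The steps $\gamma_k\ge0$ are deterministic. For $M=1$ this is the algorithm of \citet{ssl}. A run uses $n$ data points and $N:=nM$ single-input gradients. We write $\Es$ for expectation given the initialization.

\paragraph{Neural Tangent Kernel.}
The infinite-width kernel is $K\Id_d$, where, for $w\sim\mathcal N(0,\Id_{d+2})$,
\[
K(v,v')=v^\top v'\;\PP(w^\top v\ge0,\ w^\top v'\ge0)=v^\top v'\,\frac{\pi-\angle(v,v')}{2\pi}.
\]
For $R\ge2$, let $\mu_R$ be the restriction of $\mu$ to $\cX_R=\{\|x\|\le R,\ \epsilon\le t\le T\}$, and let $\|\cdot\|_R$ be the norm of $L_2(\mu_R)$. Let $\sK$ be the integral operator of $K$ on this space, acting on each output coordinate. We put
\begin{gather*}
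B^2=c_\infty(R^2+T^2+1),\qquad \mathsf p_R=\PP(\|X_0\|\vee\|X_\tau\|>R),\\
\Gamma_j=\sum_{k<j}\gamma_k,\qquad S_j=B^2\Gamma_j,\qquad \Pi_{k,j}(\kappa)=\prod_{k\le l<j}(1-\gamma_l\kappa).
\end{gather*}
The update \eqref{eq:sgd} itself involves no truncation or projection.

\subsection{Convergence Results}

\begin{assumption}\label{ass:tail}
There are $C_0,\nu_0,\vartheta>0$ such that $\PP(\|X_0\|>r)\le C_0\exp(-(r/\nu_0)^\vartheta)$ for all $r\ge0$.
\end{assumption}

This covers all sub-Gaussian and all log-concave laws. Atoms and lower-dimensional supports are allowed.

Fix $\delta\in(0,1/2)$ and put $d_\delta=d+\log(1/\delta)$. The theorems below hold on one event $\mathcal I_\delta$, defined in Lemma~\ref{lem:init}. It involves only the initialization, and it has probability at least $1-\delta$ under each of our width conditions.

\begin{theorem}\label{th:general}
Suppose that Assumption~\ref{ass:tail} holds, and take either value of $b$ and either initialization. Let $R\ge2$ satisfy $\mathsf p_R\le(Nm)^{-12}$. Suppose that $B^2\gamma_k\le1$, that $m\ge\sC d^3d_\delta(1+S_n)^4$, and that
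\[
V_j:=\sum_{k<j}\frac{(B^2\gamma_k)^2}{1+S_j-S_{k+1}}\le2\qquad\text{for all }j\le n.
\]
Then, on $\mathcal I_\delta$,
\[
\big(2\,\Es\,\cL(f_n)\big)^{1/2}\le\|\Pi_{0,n}(\sK)\Delta_0\|_R+\mathcal E_{\rm ker}+D_0\sqrt{V_n}+\frac{C}{Nm},
\]
where $D_0=\|\Delta_0\|_R+\tau_c$ and $\mathcal E_{\rm ker}=\sC Bd^{3/2}d_\delta(1+S_n)^{5/2}/\sqrt m$.
\end{theorem}

The four terms correspond to the spectral, kernel, stochastic and tail terms of \citet[Theorem~4.1]{ssl}. For steps of their form, $B^2\gamma_k=\bar\gamma/(k+1)$ with $\bar\gamma\le1$, we have $V_j\le\pi^2/6$. Splitting the sum at $k=\sqrt n$ gives $V_n=\mathcal O(1/\log n)$, so the stochastic term now vanishes. The width condition becomes $m\ge\sC d^3d_\delta\log^4(\rme n)$, which removes the power of the horizon present in theirs. Larger steps are also allowed: $B^2\gamma_k=1/(2\sqrt{k+1})$ gives $V_j\le\log(\rme j)/\sqrt j$. The comparison is not term by term, since our kernel term has larger powers of $S_n$ and $d$, and our step restriction involves $c_\infty$ where theirs involves $d\sqrt{c_\infty\mu_R(\cX_R)}$.

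For $b=0$, no analysis can make the whole bound tend to zero. A bias-free ReLU network is positively homogeneous, a property known in image denoising \citep{mohan}. Here the homogeneity also involves the time variable, and the denoiser does not share it.

\begin{assumption}\label{ass:schedule}
We have $\epsilon>0$, the schedule $\beta$ is positive and smooth on $(0,\infty)$, and $c$ and $q$ are bounded above and away from zero on $[\epsilon,T]$.
\end{assumption}

This assumption concerns design choices only. It holds, for example, for a positive affine schedule, uniform time sampling and $\lambda(t)$ equal to any power of $\sigma_t$.

\begin{proposition}\label{prop:floor}
Suppose that Assumption~\ref{ass:schedule} holds and $b=0$. If $\pd$ is a nondegenerate Gaussian, or is compactly supported and is not the point mass at $0$, then $\inf_{m,A,W}\cL(f(\cdot\,;W))>0$.
\end{proposition}

From now on we take $b=1$. We also use the mirrored initialization, because the roughness of a random $f_0$ is known to slow down kernel training \citep{chenlilin}. Define
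\[
\theta=\frac{d+1}{d+2},\qquad a=\frac1{1+\theta}=\frac{d+2}{2d+3},\qquad n_\star=n\wedge N^a,\qquad \ell=\log(Nm).
\]

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{ass:tail} and~\ref{ass:schedule} hold, that $b=1$, and that the initialization is mirrored. There are $C_1,C_2\ge2$ with the following property. Let $n\ge3$, $M\ge1$, $m\ge\sC d^3d_\delta^2\,n_\star^6$, and
\begin{equation}\label{eq:steps}
\gamma_k=\ell^{-C_1}\,\frac{n_\star}{n}\;n^{-k/n}.
\end{equation}
Then, on $\mathcal I_\delta$,
\[
\Es\,\cL(f_n)\le\ell^{C_2}\Big(\frac1n+(nM)^{-\frac{d+2}{2d+3}}\Big).
\]
\end{theorem}

With one noise draw, the exponent exceeds $1/2$ in every dimension. With $M\ge n^{1/(d+2)}$, a single pass of SGD reaches the exponent that \citet{liu} obtain by exact minimization over shallow ReLU networks. With $M\ge n^\theta$, the rate is nearly parametric.

The exponent $a$ is the classical one for a ball of a reproducing kernel Hilbert space (RKHS) with this eigenvalue decay \citep{caponnetto}. The classical lower bound is a worst case over that ball, however, and denoisers are infinitely differentiable. One might therefore expect better tuning to give a faster rate. The next theorem excludes this.

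\begin{theorem}\label{th:lower}
Suppose that Assumption~\ref{ass:schedule} holds, that $\alpha=1$, $b=1$, and that the initialization is mirrored.
\begin{enumerate}
\item[(i)] Let $\pd=\mathcal N(0,\Id_d)$. There is $C_3$ such that, for every $\eta>0$, the following holds once $N=nM$ exceeds a constant $C(\eta)$. If $m\ge\sC d^3d_\delta^2N^6$, then on $\mathcal I_\delta$, for all steps $0\le\gamma_k\le1/(C_3\log N)$ and all deterministic weights $w_0,\dots,w_n\ge0$ of sum one,
\[
\Es\,\cL\Big(\sum_{k=0}^nw_kf_k\Big)\ge(nM)^{-\frac{d+2}{2d+3}-\eta}.
\]
\item[(ii)] Every estimator based on $n$ data points has expected loss at least $1/(Cn)$ for one of the two laws $\mathcal N(0,\Id_d)$ and $\mathcal N(e_1/\sqrt n,\Id_d)$, where $e_1$ is the first basis vector.
\end{enumerate}
\end{theorem}

Part (ii) is a standard two-point bound. The schedule \eqref{eq:steps} is admissible in part (i) for large $N$. Hence, at sufficiently large polynomial width, the worst-case loss of optimally tuned SGD is $N^{o(1)}(n^{-1}+N^{-a})$. This holds over any class that contains these Gaussian laws and satisfies Assumption~\ref{ass:tail} with common constants. In particular, among polynomial values of $M$, a loss $n^{-1+o(1)}$ is attainable exactly when $M\ge n^{\theta-o(1)}$. Part (i) is a limitation of this training method, since exact minimization over deep networks is nearly parametric even for $M=1$ \citep{gao}.

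\paragraph{Sketch of proof.}
We localize as \citet{ssl} do, and couple the network to an SGD recursion in the RKHS of $K$ driven by the same samples. An energy inequality controls the coupling, and homogeneity in $W$ replaces the growth condition (Appendix~\ref{app:general}).

On $\cX_R$, the denoiser agrees with an RKHS function of polylogarithmic norm. The gradient noise has two parts. The part due to $(\tau,Z)$ has effective dimension $\Gamma_n^\theta$ and is divided by $M$. The part due to $X_0$ is smoothed by the Gaussian transition and has polylogarithmic effective dimension. Geometrically decaying steps, as in \citet{ge}, then give the last iterate an error $\Gamma_n^{-1}+n^{-1}+\Gamma_n^\theta/N$, up to logarithms (Appendix~\ref{app:upper}).

The main point of the lower bound is that the term $\Gamma_n^{-1}$ is sharp. Training puts almost no weight on inputs of density below $1/\Gamma_n$, so beyond that level the learned function is nearly analytic up to spatial infinity. If it were accurate on a slightly larger region, analytic continuation would force its slope at infinity to equal $m_t$. Homogeneity makes that slope independent of $t$, a contradiction (Appendix~\ref{app:lower}).

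\subsection{Generation Error}

Let $\widehat\pi_n$ be the law, given the trained network, of $Y_{T-\epsilon}$, where $Y_0$ has a Gaussian reference law $\pi_\infty$ and
\[
\rmd Y_t=\beta_{T-t}\big(\alpha Y_t+2s_{f_n}(Y_t,T-t)\big)\rmd t+\sqrt{2\beta_{T-t}}\,\rmd\mathbf B_t .
\]

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{th:upper}, on $\mathcal I_\delta$,
\[
\Es\,\mathrm{KL}(p_\epsilon\,\|\,\widehat\pi_n)\le\mathrm{KL}(p_T\,\|\,\pi_\infty)+C\ell^{C_2}\big(n^{-1}+N^{-a}\big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:upper}. The bound needs no contractivity of the learned drift. It concerns the continuous-time sampler and does not include discretization error.

\section{Discussion}

The convergence exponent of one-pass SGD on a wide ReLU score network results from two effects. Low-density regions are learned slowly, which calls for large cumulative steps. Large cumulative steps let the network fit the noise in the labels. Repeated noising reduces the second effect without using more data. Under Assumption~\ref{ass:schedule}, the weighting $\lambda$ and the sampling density $q$ do not change the exponent.

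The dimension and the interval $[\epsilon,T]$ are fixed throughout, and the constants and powers of $\ell$ depend on them. We have not optimized the widths. The lower bound covers the kernel regime and steps up to order $1/\log N$; it leaves open whether preconditioning or feature learning does better. We have also not determined the exponent under the standard initialization.

\begin{thebibliography}{99}\small

\bibitem[Bach(2017)]{bach}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18(19):1--53, 2017.

\bibitem[Bietti and Mairal(2019)]{bietti}
A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. In \emph{NeurIPS}, 2019.

\bibitem[Cao et~al.(2024)]{cao}
D.~Cao, Z.-C.~Guo, and L.~Shi. Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto}
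A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Chen et~al.(2024)]{chenlilin}
G.~Chen, Y.~Li, and Q.~Lin. On the impacts of the random initialization in the neural tangent kernel theory. In \emph{NeurIPS}, 2024.

\bibitem[Chen et~al.(2023)]{chen}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem[Dockhorn et~al.(2023)]{dockhorn}
T.~Dockhorn, T.~Cao, A.~Vahdat, and K.~Kreis. Differentially private diffusion models. \emph{TMLR}, 2023.

\bibitem[Fu and Lee(2025)]{fu}
G.~Fu and W.~S.~Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. In \emph{NeurIPS}, 2025.

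\bibitem[Gao and Jiao(2026)]{gao}
Y.~Gao and Y.~Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.

\bibitem[Ge et~al.(2019)]{ge}
R.~Ge, S.~M.~Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. In \emph{NeurIPS}, 2019.

\bibitem[George et~al.(2025)]{george}
A.~J.~George, R.~Veiga, and N.~Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336, 2025.

\bibitem[Han et~al.(2024)]{han}
Y.~Han, M.~Razaviyayn, and R.~Xu. Neural network-based score estimation in diffusion models: optimization and generalization. In \emph{ICLR}, 2024. Extended version: arXiv:2401.15604, April 2026.

\bibitem[Ho et~al.(2020)]{ho}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

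\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2023)]{li}
Y.~Li, Z.~Yu, G.~Chen, and Q.~Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. arXiv:2305.02657, 2023.

\bibitem[Liu et~al.(2026)]{liu}
F.~Liu, Y.~Yang, and W.~Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.

\bibitem[Mohan et~al.(2020)]{mohan}
S.~Mohan, Z.~Kadkhodaie, E.~P.~Simoncelli, and C.~Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. In \emph{ICLR}, 2020.

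\bibitem[Nitanda and Suzuki(2021)]{nitanda}
A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. In \emph{ICLR}, 2021.

\bibitem[Ransford(1995)]{ransford}
T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Song et~al.(2021)]{song}
Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem[Strasman et~al.(2026)]{ssl}
S.~Strasman, S.~Surendran, and S.~Le~Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.

\bibitem[Urfin et~al.(2026)]{urfin}
R.~Urfin, T.~Bonnaire, G.~Biroli, and M.~M\'ezard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377, 2026.

\bibitem[Vershynin(2026)]{vershynin}
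R.~Vershynin. \emph{High-Dimensional Probability}, second edition. Cambridge University Press, 2026.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23(7):1661--1674, 2011.

\bibitem[Zhang et~al.(2024)]{zhang}
K.~Zhang, C.~H.~Yin, F.~Liang, and J.~Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. In \emph{ICML}, 2024.

\bibitem[Zhou et~al.(2026)]{zhou}
J.~Zhou, P.~Wang, Y.~Lei, Y.~Ying, and D.-X.~Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

\bibitem[Zhu and Xu(2021)]{zhu}
H.~Zhu and J.~Xu. One-pass stochastic gradient descent in overparametrized two-layer neural networks. In \emph{AISTATS}, 2021.

\end{thebibliography}

\appendix

\section{Proof of the General Bound}\label{app:general}

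\paragraph{Conditioning and localization.}
In Appendices~\ref{app:general}--\ref{app:lower} we fix an initialization in $\mathcal I_\delta$ and write $\E$ for $\Es$. The steps always satisfy $B^2\gamma_k\le1$. Let $\cF_k$ be generated by the samples of steps $0,\dots,k-1$. Put $\chi_{kj}=\un\{U_{kj}\in\cX_R\}$ and
\[
\Omega=\{\|X_0^{(k)}\|\le R\text{ and }\chi_{kj}=1\text{ for all }k<n,\ j\le M\},\qquad\PP(\Omega^c)\le N\mathsf p_R .
\]

\paragraph{Operators.}
Let $\cH_1$ be the RKHS of $K$ on $\R^{d+2}$ and let $\cH=\cH_1^d$. We write $\|\cdot\|_\cH$ for both norms. Every $h\in\cH$ is positively homogeneous of degree one. Since $K(v,v)=\|v\|^2/2$, it satisfies $\|h(v)\|\le\|h\|_\cH\|v\|/\sqrt2$.

Let $\iota:\cH\to L_2(\mu_R)$ be the restriction map. Then $\sK=\iota\iota^*$, and we put $\sT=\iota^*\iota$. These operators act coordinatewise, and their spectra lie in $[0,B^2/2]$. All suprema over $\kappa$ are taken over this interval. From $\rme^{-x}\le1/(1+x)$ we get, for $k\le j$,
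\begin{equation}\label{eq:filter}
\sup_\kappa\ \kappa\,\Pi_{k,j}(\kappa)^2\le\sup_\kappa\frac{\kappa}{1+2\kappa(\Gamma_j-\Gamma_k)}=\frac{B^2}{2(1+S_j-S_k)} .
\end{equation}

\paragraph{The kernel recursion.}
For a function $\phi$ with values in $\R^d$, define the vectors of $\R^{dM}$
\[
\sJ_k\phi=\big(\sqrt{c_{kj}/M}\,\chi_{kj}\,\phi(U_{kj})\big)_{j\le M},\qquad \mathsf y_k=\big(\sqrt{c_{kj}/M}\,X_0^{(k)}\big)_{j\le M}.
\]
As an operator on $\cH$, $\sJ_k$ has squared norm at most $B^2/2$. Let $\sJ_k^*$ be its adjoint, and set
\[
h_0=0,\qquad h_{k+1}=h_k-\gamma_kG_k,\qquad G_k=\sJ_k^*\big(\sJ_k(f_0+h_k)-\mathsf y_k\big).
\]
Explicitly, $G_k$ is the average over $j$ of $G_{kj}=c_{kj}\chi_{kj}K(\cdot,U_{kj})\big((f_0+h_k)(U_{kj})-X_0^{(k)}\big)$. Write $\widetilde\Delta_k=\Delta_0-h_k$. The truncation depends only on the inputs, so $\E[G_k\mid\cF_k]=-\iota^*\widetilde\Delta_k$. With the martingale differences $\zeta_k=G_k-\E[G_k\mid\cF_k]$, we obtain
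\begin{equation}\label{eq:unroll}
\widetilde\Delta_j=\Pi_{0,j}(\sK)\Delta_0+\sum_{k<j}\gamma_k\,\iota\,\Pi_{k+1,j}(\sT)\zeta_k\qquad\text{in }L_2(\mu_R).
\end{equation}

\subsection{Comparison with the network}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\phi_0=0$ and $\phi_{k+1}=\phi_k-\gamma_k\sJ_k^*r_k$, where $r_k=\sJ_k\phi_k-y_k$ and the $y_k\in\R^{dM}$ are arbitrary. Then
\[
\|\phi_j\|_\cH^2+\frac12\sum_{k<j}\gamma_k\|r_k\|^2\le\sum_{k<j}\gamma_k\|y_k\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\gamma_k\|\sJ_k\|^2\le1/2$,
\[
\|\phi_{k+1}\|_\cH^2-\|\phi_k\|_\cH^2\le-2\gamma_k\langle r_k+y_k,r_k\rangle+\tfrac12\gamma_k\|r_k\|^2\le-\tfrac12\gamma_k\|r_k\|^2+\gamma_k\|y_k\|^2 .
\]
Sum over $k$.
\end{proof}

In particular, $\|h_k\|_\cH$ has finite moments of all orders.

\begin{lemma}[Coupling]\label{lem:coupling}
If $m\ge\sC d^3d_\delta(1+S_n)^4$, then on $\Omega$ we have $\|f_k-f_0-h_k\|_R\le\mathcal E_{\rm ker}$ for all $k\le n$.
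\end{lemma}

\begin{proof}
Define
\[
r_k=\sJ_kf_k-\mathsf y_k,\qquad \phi_k=-\sum_{l<k}\gamma_l\sJ_l^*r_l,\qquad \rho_k=f_k-f_0-\phi_k,\qquad\Sigma_k=B\sum_{l<k}\gamma_l\|r_l\|.
\]

\emph{Step 1: the remainder.} Let $e_{lj}=f_l(U_{lj})-X_0^{(l)}$. On $\Omega$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac1M\sum_jc_{lj}\|U_{lj}\|\,\|e_{lj}\|\le B\|r_l\| .
\end{equation}
By \eqref{eq:sgd}, up to time $k$ every row stays within $\varrho=\sqrt{d/m}\,\Sigma_k$ of its initial value. Integrating the derivative of the ReLU along one update gives the exact identity
\[
f_{l+1}(v)-f_l(v)=-\frac{\gamma_l}M\sum_jc_{lj}\widetilde K_l(v,U_{lj})e_{lj},\qquad
\widetilde K_l(v,v')=\frac{v^\top v'}m\sum_iA_iA_i^\top I_{il}(v)\un\{W_i^{(l)\top}v'\ge0\},
\]
where $I_{il}(v)=\int_0^1\un\{((1-s)W_i^{(l)}+sW_i^{(l+1)})^\top v\ge0\}\,\rmd s$.

Let $l<k$. If $|W_i^{(0)\top}v|>\varrho\|v\|$ and $|W_i^{(0)\top}v'|>\varrho\|v'\|$, both activation factors of neuron $i$ equal their initial values. Since $\|A_iA_i^\top\|=d$, parts (a) and (b) of Lemma~\ref{lem:init} yield
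\[
\|\widetilde K_l(v,v')-K(v,v')\Id_d\|\le\omega(\Sigma_k)\|v\|\|v'\|,\qquad\omega(\Sigma):=\frac{\sC d(\sqrt d\,\Sigma+\sqrt{d_\delta})}{\sqrt m}.
\]
Replacing $\widetilde K_l$ by $K\Id_d$ in the identity gives $\phi_{l+1}-\phi_l$. Summing over $l<k$ and using \eqref{eq:cs},
\begin{equation}\label{eq:rho}
\|\rho_k(v)\|\le\omega(\Sigma_k)\,\Sigma_k\,\|v\| .
\end{equation}

\emph{Step 2: induction.} By Lemma~\ref{lem:init}(c), we can take $L=\sC\sqrt{d_\delta}$ such that $\|f_0(v)\|\le(L-1)\|v\|$. Put $\bar\Sigma=3LS_n$. Then $\omega(\bar\Sigma)\le\sC d^{3/2}d_\delta^{1/2}(1+S_n)/\sqrt m$, so the width condition ensures $\omega(\bar\Sigma)\bar\Sigma\le L$.

We claim that $\Sigma_k\le\bar\Sigma$ for all $k\le n$. This is clear for $k=0$; suppose it holds for some $k<n$. Lemma~\ref{lem:energy} applies to $(\phi_l)$ with $y_l=\mathsf y_l-\sJ_l(f_0+\rho_l)$. By \eqref{eq:rho}, $\|y_l\|\le2BL$ for $l\le k$. Hence
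\[
\Sigma_{k+1}\le B\,\Gamma_n^{1/2}\Big(\sum_{l\le k}\gamma_l\|r_l\|^2\Big)^{1/2}\le2\sqrt2\,LS_n\le\bar\Sigma .
\]

\emph{Step 3: conclusion.} Lemma~\ref{lem:energy} also applies to $(\phi_l-h_l)$, with $y_l=-\sJ_l\rho_l$. It gives $\|\phi_k-h_k\|_\cH\le\sqrt{S_n}\,\omega(\bar\Sigma)\bar\Sigma$. Together with \eqref{eq:rho} and $\int\|u\|^2\rmd\mu_R\le B^2$, this shows
\[
\|f_k-f_0-h_k\|_R\le B(1+\sqrt{S_n})\,\omega(\bar\Sigma)\bar\Sigma\le\mathcal E_{\rm ker}.\qedhere
\]
\end{proof}

\begin{lemma}[Removing the localization]\label{lem:reduction}
Suppose that Assumption~\ref{ass:tail} and the width condition of Lemma~\ref{lem:coupling} hold, and that $\mathsf p_R\le(Nm)^{-12}$. Then
\[
(2\,\E\cL(f_n))^{1/2}\le\big(\E\|\widetilde\Delta_n\|_R^2\big)^{1/2}+\mathcal E_{\rm ker}+C/(Nm).
\]
\end{lemma}

\begin{proof}
Let $D_{kj}$ be the diagonal matrix with entries $\un\{W_i^{(k)\top}U_{kj}\ge0\}$, and consider the linear map $\widehat\sJ_kW=(\sqrt{c_{kj}/(Mm)}\,AD_{kj}WU_{kj})_{j\le M}$. Since $f_k(U_{kj})=AD_{kj}W^{(k)}U_{kj}/\sqrt m$, the update reads, on the whole probability space,
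\[
W^{(k+1)}=(\Id-\gamma_k\widehat\sJ_k^*\widehat\sJ_k)W^{(k)}+\gamma_k\widehat\sJ_k^*\mathsf y_k .
\]
Put $\xi_k=M^{-1}\sum_j(1-\chi_{kj})\|U_{kj}\|^2$. From $\|A\|^2\le2m$, $\gamma_kB^2\le1$ and $\gamma_kc_\infty\le1$ we get $\gamma_k\|\widehat\sJ_k\|^2\le2+2\xi_k$. Therefore
\[
\|W^{(k+1)}\|_F\le(1+2\xi_k)\|W^{(k)}\|_F+\sqrt{2+2\xi_k}\,\|X_0^{(k)}\| .
\]
The variable $\xi_k$ is independent of $\cF_k$, and Cauchy--Schwarz gives $(\E\xi_k^4)^{1/4}\le C\mathsf p_R^{1/8}\le C/n$. Taking $L_4$ norms and iterating,
\[
(\E\|W^{(n)}\|_F^4)^{1/4}\le C(\|W^{(0)}\|_F+n)\le Cnm .
\]
We have $\|f_n(u)\|\le\sqrt2\|W^{(n)}\|_F\|u\|$ and $\E\|f^\star(X_\tau,\tau)\|^4\le\E\|X_0\|^4$. Thus $\int\|\Delta_n\|^2\rmd\mu\le C(1+\|W^{(n)}\|_F^2)$, and the integral over $\cX_R^c$ obeys this bound with an extra factor $\mathsf p_R^{1/2}$. By Cauchy--Schwarz on $\Omega^c$,
\[
\E\big[2\cL(f_n)-\un_\Omega\|\Delta_n\|_R^2\big]\le C(nm)^2(N\mathsf p_R)^{1/2}\le C(Nm)^{-2}.
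\]
Lemma~\ref{lem:coupling} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

Let $E_k=\E\|\widetilde\Delta_k\|_R^2$. The label noise is centered given the input, so Jensen's inequality gives $\E\|\zeta_k\|_\cH^2\le\E\|G_{k1}\|_\cH^2\le B^2(E_k+\tau_c^2)/2$. The terms of \eqref{eq:unroll} are orthogonal in mean square. By \eqref{eq:filter},
\[
E_j\le\|\Pi_{0,j}(\sK)\Delta_0\|_R^2+\frac{V_j}4\max_{k<j}(E_k+\tau_c^2).
\]
Since $V_j\le2$, induction gives $E_j+\tau_c^2\le2D_0^2$ for all $j\le n$. Hence $E_n\le\|\Pi_{0,n}(\sK)\Delta_0\|_R^2+V_nD_0^2/2$, and Lemma~\ref{lem:reduction} concludes. \qed

\section{Proof of the Upper Rate}\label{app:upper}

In this appendix $b=1$, $f_0=0$, and both assumptions hold. Lemma~\ref{lem:target} provides $g\in\cH$ with $\iota g=f^\star$ and $\|g\|_\cH\le R^C$. The kernel recursion can then be solved in $\cH$:
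\begin{equation}\label{eq:unrollH}
h_j=g-\Pi_{0,j}(\sT)g-\sum_{k<j}\gamma_k\Pi_{k+1,j}(\sT)\zeta_k .
\end{equation}

\subsection{Gradient noise}

The first part of the next proof adapts the variance calculation for Gaussian kernel score estimators; see \citet{zhang}.

\begin{lemma}\label{lem:noise}
For $\Gamma>0$ put $\sT_\Gamma=\sT+\Gamma^{-1}\Id$. Then
\[
\E\big[\|\sT_\Gamma^{-1/2}\zeta_k\|_\cH^2\mid\cF_k\big]\le\nu\,(1+\|h_k\|_\cH^2),\qquad\nu:=R^C\Big(1+\frac{(1+B^2\Gamma)^\theta}M\Big).
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\cF_k$. By Lemma~\ref{lem:target},
\[
H:=\sup_{(x,t)\in\cX_R}\E\big[\|h_k(x,t)-X_0\|^2\mid X_t=x\big]\le CR^2(1+\|h_k\|_\cH^2).
\]
Given $X_0^{(k)}=y$, the $G_{kj}$ are independent and identically distributed, with mean $\iota^*\psi_y$, where
\[
\psi_y(x,t)=(h_k(x,t)-y)\,\frac{p_{t|0}(x\mid y)}{p_t(x)} .
\]
Centering reduces second moments, so
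\[
\E\|\sT_\Gamma^{-1/2}\zeta_k\|_\cH^2\le\E\|\sT_\Gamma^{-1/2}\iota^*\psi_{X_0}\|_\cH^2+\frac1M\E\|\sT_\Gamma^{-1/2}G_{k1}\|_\cH^2 .
\]
Since $\|\sT_\Gamma^{-1/2}\iota^*\|\le1$, the first term is at most
\[
\int_\epsilon^Tc(t)q(t)\int_{\|x\|\le R}\int\|h_k(x,t)-y\|^2\,p_{t|0}(x\mid y)\,\frac{p_{t|0}(x\mid y)\,\pd(\rmd y)}{p_t(x)}\,\rmd x\,\rmd t .
\]
The fraction is the posterior law of $X_0$, and $p_{t|0}\le(2\pi\sigma_\epsilon^2)^{-d/2}$. This integral is therefore at most $CR^dH$.

For the second term, conditioning on $U_{k1}$ gives
\[
\E\|\sT_\Gamma^{-1/2}G_{k1}\|_\cH^2\le c_\infty H\int\|\sT_\Gamma^{-1/2}K(\cdot,u)\|_\cH^2\,\mu_R(\rmd u)=c_\infty H\operatorname{Tr}(\sT\sT_\Gamma^{-1}),
\]
where the trace is taken on $\cH_1$. Apply Lemma~\ref{lem:kernel}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Note that $\ell\ge2$. By Assumption~\ref{ass:tail}, we can take $R=\ell^C$ with $\mathsf p_R\le\rme^{-12\ell}$. Take $C_1$ large enough that $\ell^{C_1}\ge B^2$. Then $B^2\gamma_k\le1$ and $S_n\le n_\star$. Lemma~\ref{lem:reduction} applies, with $\mathcal E_{\rm ker}^2\le B^2/n_\star$. It remains to bound $\E\|h_n-g\|_R^2$.

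We use Lemma~\ref{lem:noise} with $\Gamma=\Gamma_n$. Since $n_\star\le n$ and $n_\star^{1+\theta}\le nM$,
\begin{equation}\label{eq:nu}
\nu\le\ell^{C_4}\,n/n_\star ,
\end{equation}
where $C_4$ does not depend on $C_1$.

\paragraph{Step 1: the RKHS norm stays bounded.}
Put $H_j=1+\E\|h_j\|_\cH^2$. By \eqref{eq:unrollH} and Lemma~\ref{lem:noise},
\[
H_j\le1+\|g\|_\cH^2+\nu\Big(\max_{k<j}H_k\Big)\sum_{k<j}\gamma_k^2\sup_\kappa\,(\kappa+\Gamma_n^{-1})\Pi_{k+1,j}(\kappa)^2 .
\]
By \eqref{eq:filter}, and since $x/2\le\log(1+x)$ on $[0,1]$, the sum is at most
\[
\gamma_0\Big(1+\sum_{k<j}\frac{S_{k+1}-S_k}{2(1+S_j-S_{k+1})}\Big)\le\gamma_0\big(1+\log(1+S_j)\big)\le3\gamma_0\ell .
\]
By \eqref{eq:nu}, $3\gamma_0\ell\nu\le3\ell^{C_4+1-C_1}$. We fix $C_1$ so that this is at most $1/2$. Induction then gives $H_j\le2(1+\|g\|_\cH^2)\le\ell^C$ for all $j\le n$.

\paragraph{Step 2: the last iterate.}
Let $\upsilon=(\log n)/n$, and define $\gamma_n=\gamma_0/n$ by \eqref{eq:steps}. We have $\gamma_l-\gamma_{l+1}\le\upsilon\gamma_l$ and $\gamma_l\le2\gamma_{l+1}$. Summing the first inequality gives
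\[
\gamma_k\le2\big(\gamma_0/n+\upsilon(\Gamma_n-\Gamma_{k+1})\big),\qquad\Gamma_n\ge\gamma_0/(2\upsilon).
\]
Since $\Pi_{k+1,n}(\kappa)\le\exp(-\kappa(\Gamma_n-\Gamma_{k+1}))$ and $\gamma_0\kappa\le1$, it follows that
\[
\gamma_k\,\kappa\,\Pi_{k+1,n}(\kappa)\le2(1/n+\upsilon)\le4\upsilon .
\]
Consequently,
\[
\sum_{k<n}\gamma_k^2\sup_\kappa\,\kappa(\kappa+\Gamma_n^{-1})\Pi_{k+1,n}(\kappa)^2\le16n\upsilon^2+4\upsilon\le\frac{20\ell^2}n .
\]
Combining \eqref{eq:unrollH}, \eqref{eq:filter}, Lemma~\ref{lem:noise}, \eqref{eq:nu} and Step~1,
\[
\E\|h_n-g\|_R^2\le\frac{\|g\|_\cH^2}{2\Gamma_n}+\frac{20\ell^2\nu}n\max_{k<n}H_k\le\frac{\ell^C}{n_\star}.
\]
As $1/n_\star\le n^{-1}+N^{-a}$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:kl}}

The exact reverse process uses the true score, starts from $p_T$ and ends with law $p_\epsilon$. Its drift is locally Lipschitz with linear growth by Lemma~\ref{lem:target}, and the learned drift is globally Lipschitz in space. Girsanov's theorem therefore applies. With the chain rule and data processing, as in \citet{chen}, it gives
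\[
\mathrm{KL}(p_\epsilon\|\widehat\pi_n)\le\mathrm{KL}(p_T\|\pi_\infty)+\int_\epsilon^T\frac{\beta_tm_t^2}{\sigma_t^4}\int\|\Delta_n(x,t)\|^2p_t(x)\,\rmd x\,\rmd t .
\]
By Assumption~\ref{ass:schedule}, the last term is at most $C\cL(f_n)$. Apply Theorem~\ref{th:upper}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:floor}}

We first show that the identity
\begin{equation}\label{eq:hom}
f^\star(\rho x,\rho t)=\rho f^\star(x,t)
\end{equation}
cannot hold for all $x$ and all $t,\rho t\in(\epsilon,T)$.

Suppose that the support is compact, and let $y_0\ne0$ be a point of the support with maximal norm. As $s\to\infty$, the posterior given $X_t=sy_0$ concentrates at $y_0$, the unique maximizer of $\langle y_0,\cdot\rangle$ on the support. Hence $\sup_x\|f^\star(x,t)\|=\|y_0\|$ for every $t$. This contradicts \eqref{eq:hom}.

Suppose that $\pd$ is Gaussian, and let $s>0$ be an eigenvalue of its covariance. The Jacobian $\nabla_xf^\star$ is independent of $x$ and multiplies the corresponding eigenvector by $m_ts/(m_t^2s+\sigma_t^2)$. Identity \eqref{eq:hom} would make this factor constant in $t$. For $\alpha=0$ it is strictly decreasing. For $\alpha>0$ it is a nonconstant rational function of the strictly decreasing $m_t$.

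By continuity, \eqref{eq:hom} therefore fails, for some $\rho$, throughout a closed ball $O$ with $O\cup\rho O\subset\R^d\times(\epsilon,T)$. If $b=0$, the error $\Delta=f^\star-f(\cdot\,;W)$ of any network satisfies
\[
\Delta(\rho u)-\rho\Delta(u)=f^\star(\rho u)-\rho f^\star(u).
\]
The squared $L_2(O)$ norm of the right side is a positive number independent of the network. That of the left side is at most a fixed multiple of $\|\Delta\|_{L_2(\mu)}^2$, because the density of $\mu$ is bounded below on $O\cup\rho O$. \qed

\subsection{Slow learning of the tails}

Here $\alpha=1$, $b=1$ and $\pd=\mathcal N(0,\Id_d)$. Then every $p_t$ is the standard Gaussian density, and the posterior is $\mathcal N(m_tx,\sigma_t^2\Id_d)$. We keep only the first output coordinate. Thus $g\in\cH_1$ equals $m_tx_1$ on $\cX_R$, and $\|g\|_\cH\le R^C$.

\begin{lemma}\label{lem:tails}
Fix $\eta\in(0,1)$ and $C_5\ge4$. For all sufficiently large $\Lambda$, and all $R$ with $4\log\Lambda\le R^2\le C_5\log\Lambda$,
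\[
\|\rme^{-\Lambda\sT}g\|_R^2\ge\Lambda^{-1-\eta}.
\]
\end{lemma}

\begin{proof}
Constants may now depend on $\eta$ and $C_5$. Call a quantity \emph{negligible} if it is $\mathcal O(\Lambda^{-\eta'})$ for some constant $\eta'>0$. A negligible quantity multiplied by $R^C$ remains negligible. Suppose that the inequality fails, and define $R_1<R_2<R_3<R_4\le R$ by
\[
R_j^2=2(1+j\eta/5)\log\Lambda .
\]
The ratios of these radii depend only on $\eta$.

\emph{Step 1: an expansion over an inner region.} Set
\[
\psi=\iota\int_0^\Lambda\rme^{-s\sT}g\,\rmd s,\qquad h=\iota^*\psi=g-\rme^{-\Lambda\sT}g,\qquad F=\iota^*(\psi\un_{\cX_{R_1}}).
\]
Then $\|h\|_\cH\le\|g\|_\cH$, and $(1-\rme^{-x})^2\le x$ gives $\|\psi\|_R^2\le\Lambda\|g\|_\cH^2$. By Cauchy--Schwarz and the Gaussian tail bound,
\[
\|h-F\|_\cH^2\le\|\psi\|_R^2\int_{\|x\|>R_1}\|u\|^2\rmd\mu\le R^C\Lambda\,\rme^{-R_1^2/2}=R^C\Lambda^{-\eta/5}.
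\]
Thus $\|h-F\|_\cH$ is negligible, and $\|F\|_\cH\le R^C$.

\emph{Step 2: accuracy on a larger region.} On $\cX_{R_4}$ the density of $\mu$ is at least $\Lambda^{-1-4\eta/5}/C$. Our supposition therefore gives
\[
\int_{\cX_{R_4}}|h-g|^2\,\rmd x\,\rmd t\le C\Lambda^{-\eta/5}.
\]
Using $\|u\|\,\angle(u,u')\le\pi\|u-u'\|$, we have for $u,u'\in\cX_R$
\[
\|K(\cdot,u)-K(\cdot,u')\|_\cH^2=\tfrac12\|u-u'\|^2+\tfrac1\pi\,u^\top u'\,\angle(u,u')\le CR\|u-u'\| .
\]
Hence $h-g$ is $\frac12$-H\"older on $\cX_R$ with constant $R^C$. If $|h-g|\ge s$ at a point of $\cX_{R_4}$, where $0<s\le1$, then $|h-g|\ge s/2$ on a subset of $\cX_{R_4}$ of volume at least $s^{2d+2}R^{-C}$. This forces $s^{2d+4}\le R^C\Lambda^{-\eta/5}$. Together with Step~1, we conclude that
\begin{equation}\label{eq:sup}
\sup_{(x,t)\in\cX_{R_4}}|F(x,t,1)-m_tx_1|\quad\text{is negligible.}
\end{equation}

\emph{Step 3: holomorphic extension.} Fix $t\in[\epsilon,T]$. Put $v_z=(R_3e_1,\,zt,\,z)$ and
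\begin{equation}\label{eq:Phi}
\Phi_t(z)=F(v_z)=\int_{\cX_{R_1}}K(v_z,u)\psi(u)\,\mu_R(\rmd u),\qquad z\in[0,1].
\end{equation}
We show that $\Phi_t$ extends holomorphically, with $|\Phi_t|\le R^C$, to the convex set $\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$, where $\varrho\in(0,1)$ does not depend on $\Lambda$.

Let $u=(x,s,1)$ range over $\mathcal U=\{\|x\|<R_2,\ \epsilon/2<s<2T\}$. Let $v_z\wedge u$ be the vector of $2\times2$ minors of the pair $(v_z,u)$. Let $Q(z,u)$ be the sum of the squares of its entries, and let $P(z,u)=v_z^\top u$. Both are polynomials; no complex conjugation is involved.

The vector $v_z\wedge u$ is affine in $z$, with slope of norm at most $CR_3$. For real $z\in[0,1]$, the minor formed from the first and last coordinates is
\[
R_3-zx_1\ge R_3-R_2\ge R_3/C .
\]
We can thus choose $\varrho$ so that moving $z$ by less than $\varrho$ from a point of $[0,1]$ changes $v_z\wedge u$ by at most a tenth of its norm. For large $\Lambda$, this gives $\operatorname{Re}Q\ge R_3^2/C\ge1$ on $\mathcal D\times\mathcal U$. By Lagrange's identity,
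\[
P^2+Q=\big(R_3^2+z^2(1+t^2)\big)\|u\|^2 ,
\]
which also has modulus at least one there. For real $z$,
\[
K(v_z,u)=P\Big(\frac14+\frac1{2\pi}\arctan\frac P{\sqrt Q}\Big),\qquad
\partial_z\arctan\frac P{\sqrt Q}=\frac{Q\,\partial_zP-\frac12P\,\partial_zQ}{\sqrt Q\,(P^2+Q)} .
\]
With the principal square root, the last expression is holomorphic on $\mathcal D$. Integrating it from $0$ extends $K(v_z,u)$ to a function $\mathcal K(z,u)$, holomorphic in $z$ and smooth in $u$. All denominators have modulus at least one, so $\mathcal K$ and its $u$-derivatives up to order $d+2$ are bounded by $R^C$ on $\mathcal D\times\mathcal U$. Substituting $\mathcal K$ in \eqref{eq:Phi} extends $\Phi_t$.

To bound the extension, take a smooth cutoff $\chi$ that equals one on $\cX_{R_1}$, is supported in $\mathcal U$, and has bounded derivatives. Apply Lemma~\ref{lem:kernel}(a) to the real and imaginary parts of $\chi\,\mathcal K(z,\cdot)$. This gives $\phi_z,\phi_z'\in\cH_1$ of norm at most $R^C$ with $\phi_z+\mathrm i\phi_z'=\mathcal K(z,\cdot)$ on $\cX_{R_1}$. By the definition of $F$,
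\[
\Phi_t(z)=\langle F,\phi_z\rangle_\cH+\mathrm i\langle F,\phi_z'\rangle_\cH ,
\]
and so $|\Phi_t(z)|\le R^C$.

\emph{Step 4: continuation to infinity.} For $z$ in the fixed segment $\mathcal S=[R_3/R_4,1]$, homogeneity gives $\Phi_t(z)=zF(R_3e_1/z,\,t,\,1)$. By \eqref{eq:sup}, $\sup_{\mathcal S}|\Phi_t-m_tR_3|$ is negligible.

The two-constants theorem \citep[Section~4.3]{ransford} states that every bounded holomorphic function $\phi$ on $\mathcal D$ satisfies
\[
|\phi(0)|\le\big(\sup_{\mathcal S}|\phi|\big)^{\omega}\big(\sup_{\mathcal D}|\phi|\big)^{1-\omega},
\]
where $\omega>0$ is the harmonic measure of $\mathcal S$ in $\mathcal D\setminus\mathcal S$ seen from $0$. This number does not depend on $\Lambda$. Taking $\phi=\Phi_t-m_tR_3$, we find that $F(R_3e_1,0,0)-m_tR_3$ is negligible. Subtracting the cases $t=\epsilon$ and $t=T$ shows that $(m_\epsilon-m_T)R_3$ is negligible. Since $m_\epsilon>m_T$, this is impossible for large $\Lambda$.
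\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\paragraph{Part (i): reduction.}
We may assume $\eta<1/5$. Take $R^2=C\log N$ with $C\ge4$ so large that $\mathsf p_R\le N^{-9}$. Then choose $C_3$ with $B^2\le C_3\log N$. We have $B^2\gamma_k\le1$ and $S_n\le N$, so Lemma~\ref{lem:coupling} applies, with $\mathcal E_{\rm ker}^2\le B^2/N$.

Let $\bar f=\sum_kw_kf_k$ and $\bar h=\sum_kw_kh_k$. Lemma~\ref{lem:energy} gives $\|\bar h\|_\cH^2\le\sum_{k<n}\|X_0^{(k)}\|^2$. Hence $\E\|\bar h-f^\star\|_R^4\le CN^2$, and $\E[\un_{\Omega^c}\|\bar h-f^\star\|_R^2]\le CN^{-3}$. Restricting the loss to $\Omega$ and $\cX_R$ yields
\[
(2\,\E\cL(\bar f))^{1/2}\ge\big(\E\|\bar h-f^\star\|_R^2\big)^{1/2}-C\sqrt{(\log N)/N}.
\]
Since $a+\eta<1$, it suffices to prove $\E\|\bar h-g\|_R^2\ge N^{-a-\eta/2}/C$ for the first output coordinate. We keep only that coordinate below.

\paragraph{Part (i): bias and variance.}
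Define the polynomials $\bar\Pi=\sum_kw_k\Pi_{0,k}$ and $\bar\Pi_l=\sum_{k>l}w_k\Pi_{l+1,k}$. By \eqref{eq:unrollH} and telescoping,
\[
\bar h-g=-\bar\Pi(\sT)g-\sum_{l<n}\gamma_l\bar\Pi_l(\sT)\zeta_l,\qquad\sum_{l<n}\gamma_l\,\kappa\,\bar\Pi_l(\kappa)=1-\bar\Pi(\kappa).
\]
Let $(\kappa_i,\varphi_i)$ be the positive eigenvalues and orthonormal eigenfunctions of the scalar operator $\sK$. Then
\[
\langle\iota G_l,\varphi_i\rangle_{L_2(\mu_R)}=\frac{\kappa_i}M\sum_j\Xi_j,\qquad\Xi_j=c_{lj}\chi_{lj}\,\varphi_i(U_{lj})\big(h_l(U_{lj})-e_1^\top X_0^{(l)}\big).
\]
Condition on $\cF_l$. The $\Xi_j$ are independent and identically distributed given $X_0^{(l)}$, so their covariances are nonnegative. The variance of their average is therefore at least
\[
\frac1M\E\operatorname{Var}(\Xi_1\mid U_{l1})=\frac1M\int c(t)\sigma_t^2\varphi_i^2\,\rmd\mu_R\ge\frac1{CM}.
\]
Martingale orthogonality, followed by Cauchy--Schwarz in $l$, gives
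\begin{align}
\E\|\bar h-g\|_R^2&\ge\|\bar\Pi(\sT)g\|_R^2+\frac1{CM}\sum_i\sum_{l<n}\big(\gamma_l\kappa_i\bar\Pi_l(\kappa_i)\big)^2\notag\\
&\ge\|\bar\Pi(\sT)g\|_R^2+\frac1{CN}\sum_i\big(1-\bar\Pi(\kappa_i)\big)^2.\label{eq:bv}
\end{align}
As $\gamma_l\kappa\le1/2$, we have $\rme^{-2\kappa\Gamma_k}\le\Pi_{0,k}(\kappa)\le\rme^{-\kappa\Gamma_k}$. Let $w_+$ be the total weight of the indices $k$ with $\Gamma_k\ge N^a$.

If $w_+\ge1/2$, then $1-\bar\Pi(\kappa)\ge1/4$ for $\kappa\ge N^{-a}$. By Lemma~\ref{lem:kernel}(c), the second term of \eqref{eq:bv} is at least $N^{a\theta-1}/C=N^{-a}/C$.

If $w_+<1/2$, then $\bar\Pi(\kappa)\ge\rme^{-\Lambda\kappa}/2$ with $\Lambda=2N^a$. By Lemma~\ref{lem:tails}, applied with $\eta/2$, the first term of \eqref{eq:bv} is at least $\Lambda^{-1-\eta/2}/4\ge N^{-a-\eta/2}/C$. This proves (i).

\paragraph{Part (ii).}
The two denoisers differ by $\sigma_t^2e_1/\sqrt n$, and both measures $\mu$ have density at least $1/C$ on $\cX_2$. Hence the two losses of any function add up to at least $1/(Cn)$. The two laws of the $n$ data points have relative entropy $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$. Integrating the sum of the losses against this minimum proves the claim. \qed

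\section{Technical Lemmas}

Parts (a) and (b) of the first lemma follow the VC arguments of \citet{zhu} and \citet{ssl}.

\begin{lemma}[Initialization]\label{lem:init}
Let $m\ge\sC d^2d_\delta$. For either initialization, there is an event $\mathcal I_\delta$ of probability at least $1-\delta$ on which, writing $W=W^{(0)}$, the following hold.
\begin{enumerate}
\item[(a)] For all $v,v'\in\R^{d+2}$,
\[
\Big\|\frac1m\sum_iA_iA_i^\top\un\{W_i^\top v\ge0,\,W_i^\top v'\ge0\}-\PP(w^\top v\ge0,\,w^\top v'\ge0)\Id_d\Big\|\le\sC d\sqrt{d_\delta/m}.
\]
\item[(b)] For all $v\ne0$ and $\varrho\ge0$, $\ m^{-1}\#\{i:|W_i^\top v|\le\varrho\|v\|\}\le\varrho+\sC\sqrt{d_\delta/m}$.
\item[(c)] $\|A\|^2\le2m$, $\ \|W\|_F^2\le\sC md$, and $\|f_0(v)\|\le\sC\sqrt{d_\delta}\,\|v\|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a class of sets of VC dimension at most $\sC d$, the empirical frequencies of $m$ independent points are uniformly within $\sC\sqrt{(d+s)/m}$ of their means, with probability at least $1-\rme^{-s}$ \citep[Theorems~8.3.15 and~5.7.1]{vershynin}. Each matrix entry in (a) is a difference of two such frequencies, according to the sign of the entry of $A_iA_i^\top$. A union bound over the entries proves (a), since the operator norm is at most $d$ times the largest entry. The same result for slabs proves (b). In the mirrored case, apply this to the first $m/2$ neurons.

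Taking $v=v'=0$ in (a) bounds $\|A\|$, and a chi-square tail bound controls $\|W\|_F$. It remains to bound $f_0$ for the standard initialization. Fix a unit vector $y\in\R^d$. Write $\langle y,A_i\rangle=s_i\alpha_i$, where $\alpha_i\ge0$ and the $s_i$ are independent signs, independent of $(\alpha_i)_i$ and $W$. Then
\[
F_y:=\sup_{\|v\|\le1}|\langle y,f_0(v)\rangle|=\sup_{\|v\|\le1}\Big|\frac1{\sqrt m}\sum_is_i(\alpha_iW_i^\top v)_+\Big| .
\]
Condition on the $\alpha_i$. For convex increasing $\Psi$, the contraction inequality \citep[Theorem~4.12]{lt} gives $\E\Psi(F_y/2)\le\E\Psi(\|m^{-1/2}\sum_is_i\alpha_iW_i\|)$. The vector on the right is centered Gaussian with covariance $m^{-1}\sum_i\alpha_i^2\,\Id_{d+2}$. When $\sum_i\alpha_i^2\le2m$, the choice $\Psi(x)=\rme^{x^2/8}$ yields $\E\rme^{F_y^2/32}\le2^{(d+2)/2}$. That condition holds whenever $\|A\|^2\le2m$. Markov's inequality and a union bound over a $\frac12$-net of at most $5^d$ unit vectors finish the proof.
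\end{proof}

The next lemma collects standard consequences of the spherical expansion of $K$, with the dependence on the radius made explicit. The lifting to the sphere follows \citet{bach}; see also \citet{li} for eigenvalue decay on general domains.

\begin{lemma}[The kernel]\label{lem:kernel}
Let $b=1$, and let $\sT$ act on $\cH_1$.
\begin{enumerate}
\item[(a)] Every smooth $\phi:\R^{d+1}\to\R$ supported in the centered ball of radius $\rho\ge2$ has an extension $\mathsf E\phi\in\cH_1$, linear in $\phi$, with $\mathsf E\phi(x,t,1)=\phi(x,t)$ and $\|\mathsf E\phi\|_\cH^2\le\rho^C\|\phi\|_{L_2}\|\phi\|_{H^{d+2}}$.
\item[(b)] For all $\Gamma>0$, $\ \operatorname{Tr}\big(\sT(\sT+\Gamma^{-1}\Id)^{-1}\big)\le C(1+B^2\Gamma)^\theta$.
\item[(c)] In the setting of Theorem~\ref{th:lower}(i), for $\Gamma\ge C$, at least $\Gamma^\theta/C$ eigenvalues of $\sT$ are at least $1/\Gamma$.
\end{enumerate}
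\end{lemma}

\begin{proof}
By homogeneity, $\cH_1$ is isometric to the RKHS of $K$ on the unit sphere $\mathbb S\subset\R^{d+2}$. Spherical harmonics of degree $j$ form a space of dimension $\mathcal O((1+j)^d)$. On this space the kernel $(\pi-\angle(v,v'))/(2\pi)$ has an eigenvalue $\varkappa_j^0$, which is positive for $j=0$, zero for even $j\ge2$, and positive of exact order $j^{-(d+2)}$ for odd $j$ (\citealp[Appendix~D.2]{bach}; \citealp[proof of Proposition~5]{bietti}). By the three-term recurrence for Legendre polynomials, the eigenvalues of $K$ are
\[
\varkappa_j=\frac{j\,\varkappa_{j-1}^0+(j+d)\,\varkappa_{j+1}^0}{2j+d}.
\]
Thus $\varkappa_j\le C(1+j)^{-(d+2)}$ for all $j$, with a matching lower bound for even $j$.

(a) Set $\mathsf E\phi(y,s)=|s|\,\phi(y/s)$ for $s\ne0$, and $\mathsf E\phi(y,0)=0$. This function is positively homogeneous and even, and it is smooth on $\mathbb S$. Its harmonic components $\phi_j$ vanish for odd $j$. By Cauchy--Schwarz,
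\[
\|\mathsf E\phi\|_\cH^2\le C\sum_j(1+j)^{d+2}\|\phi_j\|_{L_2(\mathbb S)}^2\le C\|\mathsf E\phi\|_{L_2(\mathbb S)}\|\mathsf E\phi\|_{H^{d+2}(\mathbb S)} .
\]
Over $\|y\|\le\rho$, the chart $y\mapsto(y,1)/\sqrt{1+\|y\|^2}$ and its inverse have derivatives up to order $d+2$ bounded by $\rho^C$. A change of variables concludes.

(b) Let $\mathsf P$ be the orthogonal projection of $\cH_1$ onto degrees at most $J$, where $J\ge1$. Its rank is at most $CJ^{d+1}$. The addition formula gives $\|(\Id-\mathsf P)K(\cdot,u)\|_\cH^2\le C\|u\|^2/J$. The operator in (b) is dominated by both $\Id$ and $\Gamma\sT$, so its trace is at most
\[
CJ^{d+1}+\Gamma\int\|(\Id-\mathsf P)K(\cdot,u)\|_\cH^2\,\mu_R(\rmd u)\le C\big(J^{d+1}+B^2\Gamma/J\big).
\]
Take $J=\lceil(1+B^2\Gamma)^{1/(d+2)}\rceil$.

(c) Fix a cube in $\cX_2$. The density of $\mu_R$ is at least $1/C$ on it. Divide it into $J^{d+1}$ equal cubes, and place a rescaled copy of a fixed smooth bump in each. Every $\phi$ in the span of these bumps satisfies $\|\phi\|_{H^{d+2}}\le CJ^{d+2}\|\phi\|_{L_2}$. By (a),
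\[
\langle\sT\mathsf E\phi,\mathsf E\phi\rangle_\cH=\|\phi\|_R^2\ge J^{-(d+2)}\|\mathsf E\phi\|_\cH^2/C .
\]
Apply the min--max principle with $J=\lfloor(\Gamma/C)^{1/(d+2)}\rfloor$.
\end{proof}

Spatial derivatives of the score are bounded through posterior moments by \citet{liu}, among others. We need the corresponding statement jointly in space and time.

\begin{lemma}[The denoiser]\label{lem:target}
Suppose that Assumptions~\ref{ass:tail} and~\ref{ass:schedule} hold and $b=1$. For every $r\ge1$ there is a constant $C(r)$ such that
\[
\E[\|X_0\|^r\mid X_t=x]\le C(r)(1+\|x\|)^r,\qquad x\in\R^d,\quad t\in[\epsilon/2,2T].
\]
Moreover, $f^\star$ is smooth, and for every $R\ge2$ there is $g\in\cH$ with $g=f^\star$ on $\cX_R$ and $\|g\|_\cH\le R^C$.
\end{lemma}

\begin{proof}
Let $\Psi(x,t,y)=\|x-m_ty\|^2/(2\sigma_t^2)$. The posterior is proportional to $\rme^{-\Psi}\pd(\rmd y)$; write $\langle\cdot\rangle$ for averages under it. Jensen's inequality gives
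\[
\langle\rme^\Psi\rangle=\Big(\int\rme^{-\Psi}\rmd\pd\Big)^{-1}\le\exp\Big(\int\Psi\,\rmd\pd\Big)\le\rme^{C(1+\|x\|^2)} .
\]
By Markov's inequality, the posterior probability that $\Psi>C(1+\|x\|^2)+s$ is at most $\rme^{-s}$. Since $\|y\|\le C(\|x\|+\sqrt\Psi)$, the moment bound follows.

For any partial derivative $\partial$ in $(x,t)$, and any polynomial $\phi$ in $(x,y)$ with coefficients smooth in $t$,
\[
\partial\langle\phi\rangle=\langle\partial\phi\rangle-\langle\phi\,\partial\Psi\rangle+\langle\phi\rangle\langle\partial\Psi\rangle .
\]
The function $\Psi$ is itself such a polynomial. By induction and the moment bound, $f^\star=\langle y\rangle$ is smooth, and its derivatives up to order $d+2$ are at most $C(1+\|x\|)^C$ for $t\in[\epsilon/2,2T]$. Multiply $f^\star$ by a smooth cutoff with bounded derivatives that equals one on $\cX_R$ and is supported in $\{\|x\|<R+1,\ \epsilon/2<t<2T\}$. Lemma~\ref{lem:kernel}(a), applied to each coordinate, gives $g$.
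\end{proof}

\end{document}
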